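# A Short Proof of Nagamochi's Theorem on Extreme Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nagamochi proved that all extreme subsets of a set function $f$ on $n$ elements can be found with $O(n^3)$ evaluations if $f$ is symmetric and crossing submodular, or intersecting submodular and posi-modular. His algorithm repeatedly contracts the last two elements of a minimum degree ordering. We give a short, self-contained proof that treats both classes at once. It consists of an induction whose step adds two inequalities, followed by a single use of symmetry or posi-modularity. No reduction to symmetric functions is needed. The same induction shows that, for a hypergraph with nonnegative weights, a suitable ordering is obtained simply by repeatedly deleting a vertex of minimum degree together with all its hyperedges.

## 1 Introduction

Let $V$ be a set of $n\ge 2$ elements, and let $f:2^V\to\Re$ be a real-valued set function. We write $v$ for $\{v\}$, and $X+v$ for $X\cup\{v\}$. The basic example is the *cut function* of a graph or hypergraph with nonnegative edge weights, whose value at $X$ is the total weight of the edges meeting both $X$ and $V-X$. A set $X$ with $\emptyset\ne X\subsetneq V$ is an *extreme subset* of $f$ if

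$$f(Y)>f(X)\quad\text{whenever }\emptyset\ne Y\subsetneq X.$$

Extreme subsets are a standard tool in edge-connectivity augmentation [9], and one of them minimizes $f$ over the nonempty proper subsets of $V$.

Several connectivity algorithms order the elements greedily, contract the last two, and repeat. Nagamochi and Ibaraki [6] computed a minimum cut of a graph in this way. Their method was extended to symmetric submodular functions by Queyranne [8], and to intersecting submodular and posi-modular functions in [7].

To obtain all extreme subsets, Nagamochi [5] introduced flat pairs. A set *separates* two elements if it contains exactly one of them, and distinct elements $u,v$ form a *flat pair* of $f$ if

$$\text{every set } X \text{ separating } u \text{ and } v \text{ has an element } x \text{ with } f(x)\le f(X). \tag{1}$$

He showed that a *minimum degree ordering* (MD ordering) of a symmetric and crossing submodular function ends in a flat pair, and deduced the result stated as Theorem 2 below.

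The proof in [5] relies on symmetry. It attaches a new function to each prefix of the ordering, shows that these functions are symmetric and crossing submodular, and runs an induction with two cases. A posi-modular function must first be made symmetric. This is done with an extra element and infinite function values, and is justified by a result from [7].

Iwata and Konno [4] recently gave another proof of the flat pair property for symmetric, fully submodular functions. They prove an inequality for "minimum capacity" orderings by a similar induction, transfer it to a one-parameter family of orderings by adding a modular function, and then fix the parameter. They do not treat crossing submodular or posi-modular functions. Goemans and Soto [3] find the extreme subsets of a symmetric submodular function by another algorithm, which takes $O(n^4)$ evaluations.

In this paper, we prove the whole of Theorem 2 directly. We define the ordering through the set of elements that remain, rather than the set of those removed. If $X$ separates the last two elements and $x$ is the first element of $X$, then (1) follows by adding

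$$f(x)+f(V-x)\le f(X)+f(V-X) \tag{2}$$

and

$$f(x)-f(V-x)\le f(X)-f(V-X). \tag{3}$$

Inequality (2) needs only crossing submodularity. Inequality (3) does not involve the ordering, and is an instance of the definition of symmetry or of posi-modularity. This splitting removes the symmetric extension, the appeal to [7], and the lemma on the prefix functions. It also needs no second kind of ordering and no modular shift.

The ordering and the contraction scheme are Nagamochi's. So are the two moves in our induction: submodularity is applied to one side of a cut, and the greedy choice to the other. We state the hypothesis for both sides together, so that they form a single step. Studying $f(X)+f(V-X)$ for an asymmetric $f$ goes back to Queyranne [8]. The closest earlier statement to (2) is [4, Lemma 1]. For fully submodular $f$, applying that lemma to $S\mapsto f(V-S)+\sum_{v\in S}f(v)$ gives (2) for some $x\in X$. Our proofs use none of these results.

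Section 2 gives the definitions and states the theorem. Section 3 finds a flat pair. Section 4 completes the proof and treats hypergraphs, and Section 5 contains closing remarks.

## 2 Preliminaries

Two sets $X,Y\subseteq V$ *intersect* if none of $X\cap Y$, $X-Y$ and $Y-X$ is empty. They *cross* if, moreover, $X\cup Y\ne V$. The function $f$ is *intersecting* (resp., *crossing*) *submodular* if

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$$

for all intersecting (resp., crossing) $X$ and $Y$. It is *fully submodular* if this holds for all $X$ and $Y$. It is *intersecting posi-modular* if

$$f(X)+f(Y)\ge f(X-Y)+f(Y-X)$$

for all intersecting $X$ and $Y$, and *symmetric* if $f(X)=f(V-X)$ for all $X$. Crossing sets intersect, so an intersecting submodular function is crossing submodular.

We need only the following instances of these definitions.

**Lemma 1**

(i) *If $f$ is crossing submodular, $v\in V$ and $\emptyset\ne S\subseteq T\subsetneq V-v$, then*
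$$f(T+v)-f(T)\le f(S+v)-f(S).$$

(ii) *If $f$ is symmetric or intersecting posi-modular, then (3) holds whenever $x\in X\subsetneq V$.*

PROOF: (i) Either $S=T$, or the sets $S+v$ and $T$ cross, with intersection $S$ and union $T+v$.

(ii) If $f$ is symmetric or $X=\{x\}$, then (3) is an equality. Otherwise, apply posi-modularity to the intersecting sets $X$ and $V-x$, whose differences are $\{x\}$ and $V-X$. ∎

Let $\mathcal X(f)$ be the family of extreme subsets of $f$, and let $T_f$ be the time for one evaluation of $f$. Our goal is the following theorem.

**Theorem 2** [5] *Let $f$ be a set function on a set $V$ of $n\ge2$ elements. Suppose that $f$ is*

(a) *symmetric and crossing submodular, or*

(b) *intersecting submodular and intersecting posi-modular.*

*Then $\mathcal X(f)$ can be computed in $O(n^3T_f)$ time.*

## 3 Minimum Degree Orderings

For $v\in W\subseteq V$, define the *degree of $v$ in $W$* to be

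$$f(v)+f(W-v).$$

An ordering $(v_1,\dots,v_n)$ of $V$ is an *MD ordering* of $f$ if each $v_i$ has minimum degree in $W_i=\{v_i,\dots,v_n\}$. Choosing $v_1,v_2,\dots$ in turn produces one with $O(n^2)$ evaluations. For symmetric $f$ we have $f(W_i-v)=f(\{v_1,\dots,v_{i-1}\}+v)$, so the definition agrees with that of [5]. The *first element* of a nonempty set is its element of smallest index.

**Theorem 3** *Let $f$ satisfy (a) or (b), and let $(v_1,\dots,v_n)$ be an MD ordering of $f$. If $X$ separates $v_{n-1}$ and $v_n$, then its first element $x$ satisfies $f(x)\le f(X)$. In particular, $\{v_{n-1},v_n\}$ is a flat pair.*

The theorem rests on one lemma, which assumes neither symmetry nor posi-modularity.

**Lemma 4** *Let $(v_1,\dots,v_n)$ be an MD ordering of a crossing submodular function $f$. Let $1\le i\le n-1$, and let $\{A,B\}$ be a partition of $W_i$ with $v_{n-1}$ and $v_n$ in different parts. Then the first element of each part has degree at most $f(A)+f(B)$ in $W_i$.*

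PROOF: We use downward induction on $i$. For $i=n-1$, both degrees equal $f(v_{n-1})+f(v_n)=f(A)+f(B)$.

Let $i<n-1$, $W=W_i$ and $v=v_i$. Name the parts so that $v\in B$, and let $a$ be the first element of $A$. Then

$$\begin{aligned}
f(a)+f(W-v-a)&\le f(A)+f(B-v),\\
f(W-a)-f(W-v-a)&\le f(B)-f(B-v).
\end{aligned}$$

The first line is the induction hypothesis for $\{A,B-v\}$. The second is Lemma 1(i), since $\emptyset\ne B-v\subseteq W-v-a\subsetneq V-v$. Their sum says that $a$ has degree at most $f(A)+f(B)$ in $W$. The first element of $B$ is $v$, whose degree in $W$ is at most that of $a$. ∎

**Proof of Theorem 3** Lemma 4, with $i=1$ and the partition $\{X,V-X\}$, gives (2). Lemma 1(ii) gives (3). Their sum is $2f(x)\le 2f(X)$. ∎

## 4 Computing Extreme Subsets

As in [3], we describe contractions by a partition $\mathcal P$ of $V$ into nonempty *blocks*. For $\mathcal Q\subseteq\mathcal P$, put $f_{\mathcal P}(\mathcal Q)=f(\bigcup\mathcal Q)$. The map $\mathcal Q\mapsto\bigcup\mathcal Q$ preserves unions, intersections, complements and nonemptiness. Hence $f_{\mathcal P}$ inherits (a) or (b) from $f$, and Theorem 3 supplies a flat pair of $f_{\mathcal P}$.

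The algorithm records every block that appears, and then compares the recorded sets with each other.

**Algorithm** MergeAndFilter
**Input:** A set function $f$ on $V$ satisfying (a) or (b).
**Output:** The family $\mathcal X(f)$.

1. Set $\mathcal P:=\{\{v\}\mid v\in V\}$ and $\mathcal L:=\mathcal P$.
2. While $|\mathcal P|\ge3$: find a flat pair of $f_{\mathcal P}$, replace these two blocks of $\mathcal P$ by their union, and add the union to $\mathcal L$.
3. Output every $X\in\mathcal L$ such that $f(Y)>f(X)$ for all $Y\in\mathcal L$ with $Y\subsetneq X$.

**Proof of Theorem 2** We first show that every extreme subset enters $\mathcal L$. Suppose that an extreme subset $X$ never does, so that $X$ is never a block. Initially $X$ is a union of blocks. Whenever this is the case, each block inside $X$ is a proper subset of $X$, and so has value greater than $f(X)$. By (1), $X$ does not separate the flat pair, and it remains a union of blocks after the merge. At the end there are only two blocks, so $X$ is one of them, a contradiction.

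Every extreme subset therefore reaches Step 3, where it passes the test. Conversely, let $X\in\mathcal L$ be non-extreme. Since $\emptyset\ne X\ne V$, there is a nonempty $Y\subsetneq X$ with $f(Y)\le f(X)$. An inclusionwise minimal such $Y$ is extreme, and hence lies in $\mathcal L$. Thus $X$ fails the test, and the output is $\mathcal X(f)$.

Step 2 computes $n-2$ MD orderings, each in $O(n^2T_f)$ time. Since $|\mathcal L|=2n-2$, Step 3 needs $O(n)$ evaluations and $O(n^2)$ inclusion tests, each test taking $O(n)$ time. The total is $O(n^3T_f)$. ∎

We next consider a hypergraph $G=(V,E)$ with weights $w\ge0$ and cut function $d$, in which every hyperedge has at least two vertices. Let $m=\sum_{e\in E}|e|$. In [5], an MD ordering of $d$ is computed by keeping partly deleted hyperedges at half their weight. Since Lemma 4 does not need symmetry, such hyperedges can simply be discarded. This gives the bounds of [5] with a plainer rule. (Maximum adjacency orderings of hypergraphs have comparable variants; see [1].)

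**Corollary 5** *In a hypergraph with nonnegative weights, repeatedly delete a vertex of minimum weighted degree together with all hyperedges containing it. The last two vertices form a flat pair of the cut function $d$. Consequently, a tree representation of $\mathcal X(d)$ can be computed in $O(n(m+n\log n))$ time and $O(m+n)$ space.*

PROOF: Let $f(X)=-\sum\{w(e)\mid e\in E,\ e\subseteq X\}$. This function is fully submodular: a hyperedge inside one of $X,Y$ is inside $X\cup Y$, and a hyperedge inside both is also inside $X\cap Y$. For $v\in W$, we have

$$f(v)+f(W-v)=f(W)+\sum\{w(e)\mid e\in E,\ v\in e\subseteq W\},$$

so the deletion order is an MD ordering of $f$. Also, $f(X)+f(V-X)=d(X)-\sum_{e\in E}w(e)$ for all $X$. Lemma 4 with $i=1$ therefore gives $d(x)\le d(X)$ for the first element $x$ of any set $X$ separating the last two vertices.

Use this rule in Step 2, on the hypergraph obtained by contracting the blocks and dropping the hyperedges that lie inside a block. That hypergraph has cut function $d_{\mathcal P}$. It can be built in $O(m+n)$ time, together with its weighted degrees, which are the values of the blocks. One ordering makes $n$ minimum extractions and at most $m$ key decreases, and so takes $O(m+n\log n)$ time with a Fibonacci heap [2].

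Store $\mathcal L$ as the forest of merges. The members of $\mathcal L$ properly contained in $X\in\mathcal L$ are exactly its proper descendants. Step 3 is then one bottom-up pass that computes the least value in each subtree. All these structures take $O(m+n)$ space. ∎

## 5 Conclusion

Ordering algorithms for posi-modular functions were justified in [5, 7] by passing to a symmetric function on a larger ground set. For flat pairs, that step is unnecessary. Crossing submodularity and the greedy choice control the sum $f(X)+f(V-X)$, while symmetry or posi-modularity controls the difference $f(X)-f(V-X)$. Adding the two bounds gives a flat pair for both classes in Nagamochi's theorem. For cut functions of hypergraphs, the bound on the sum is enough.
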